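# On the Complexity of Network Congestion Games with a Fixed Distance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the distance bound at which equilibria of symmetric network congestion games become hard to compute. In the distance-bounded network congestion game (DNC), all players share a source and a sink and may use at most $b$ edges. Yang, Jia, and Rinard proved that finding an exact pure Nash equilibrium is PLS-complete, using a bound $b$ quadratic in the number of players. We show that the problem is solvable in polynomial time for $b\le 3$ and is PLS-complete for every fixed $b\ge 4$. With non-negative, non-decreasing delays, the hardness extends to $\alpha$-approximate equilibria for every $\alpha\ge 1$. For exact equilibria it holds even with affine delays whose coefficients are non-negative. In the variant with default actions, where $b$ measures the size of a player's program, hardness begins at $b=2$. Finally, the best and worst equilibrium welfare and the optimal welfare of a DNC are computable in polynomial time for $b\le 2$ and are NP-hard to compute for every fixed $b\ge 3$.

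**Keywords:** Congestion game · Distance bound · PLS-completeness · Approximate equilibrium.

## 1 Introduction

Limiting what players can do does not always simplify a game. In a symmetric network congestion game, a pure Nash equilibrium (PNE) can be found with one minimum-cost flow computation [7]. Yang, Jia, and Rinard [19] showed that the problem becomes PLS-complete if each player may use at most $b$ edges. They call this game DNC. They also study a variant with default actions, DncDa, in which $b$ bounds the size of the program that describes a path and thus measures player capability.

Their reductions need very capable players. With $n$ players, they use $b=n^2+3$ for DNC and $b=n(n-1)+1$ for DncDa. They also concern only exact equilibria. This leaves open whether equilibria are easy to find at each fixed level of capability, and whether approximation helps.

We answer both questions for every fixed $b$ (Table 1). Four edges already make DNC PLS-complete, even if players accept delays exponentially larger than those of their best responses. In DncDa, the same is true when a player chooses an edge at the source and may override just one default action.

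| Problem | Polynomial time | Hard |
|---|---|---|
| Exact or $\alpha$-approximate PNE of DNC | $b\le 3$ | PLS-complete for $b\ge 4$ |
| Exact or $\alpha$-approximate PNE of DncDa | $b=1$ | PLS-complete for $b\ge 2$ |
| Best PNE, worst PNE, or optimal welfare of DNC | $b\le 2$ | NP-hard for $b\ge 3$ |

*Table 1: Complexity for each fixed bound $b$, with non-negative, non-decreasing delays.*

There are two obstacles. A path with four edges has room for very few interactions with other players. Moreover, the game is symmetric, so a player who reaches a shared edge early can copy the remaining path of a player who reaches it late. We address the first obstacle with a hard game in which each strategy has at most two conflicts, arranged in a special pattern. We then use this pattern to build a network in which every unintended path is expensive.

**Summary of contributions:**

- We prove that finding an $\alpha$-approximate PNE of a DNC with non-negative delays is PLS-complete for every fixed $b\ge4$ and every $\alpha\ge1$, even on acyclic networks (Theorem 2). For $b\le3$ an exact PNE can be found in polynomial time (Theorem 1).
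- We show that finding an exact PNE remains PLS-complete for $b\ge4$ when delays are affine with non-negative coefficients (Theorem 3).
- We show that the corresponding threshold for exact and approximate equilibria of DncDa is $b=2$ (Theorems 1 and 4).
- We show that the three welfare problems for DNC, proved NP-hard in [19] with growing bounds, become NP-hard at $b=3$ (Theorem 5).

**Additional related work.** Finding a PNE is PLS-complete in asymmetric network games [7], even with linear delays [1], and in network games with player-specific forbidden edges [2]. For general congestion games, Skopalik and Vöcking [17] prove hardness for every approximation factor. Caragiannis et al. [4] obtain this with two players per resource, and Scheder and Tantow [16] obtain it with two strategies per player. These three reductions do not keep the size of a strategy constant. Giannakopoulos et al. [9] deduce from [6] that exact equilibria are hard with five resources per strategy, in asymmetric games without network structure.

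Packing length-bounded paths is polynomial for three edges and NP-hard for four [3, 11, 14]. Our algorithm for $b\le3$ uses the standard reduction to ordinary flows from this literature. The hardness results there concern global optima and do not imply that equilibria are hard to find.

Several ideas in our circuit construction come from earlier work. Two registers that alternately hold a solution and its successor are due to Krentel [13]. Lexicographically rewarded output bits appear in [16, 17]. Steering gates with small biases is a technique used for bounded-degree local max-cut [6]. Gates that may be on only when their inputs support them resemble the constraint logic of Hearn and Demaine [10].

## 2 Distance-bounded network congestion game

We recall the two games of [19].

**Definition 1.** A *DNC* consists of a directed graph without parallel edges, a source $s$, a sink $t$, a number $n$ of players, a bound $b$, and a non-decreasing delay function $d_e$ for each edge $e$. A strategy is a simple $s$–$t$ path with at most $b$ edges.

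In a *DncDa*, each vertex other than $s$ and $t$ has exactly one outgoing *default edge* of length 0, and the default edges form no cycle. All other edges have length 1. A strategy is a simple $s$–$t$ path of length at most $b$.

We assume that a strategy exists and that $d_e(1),\dots,d_e(n)$ are rationals given in binary. In a profile $\mathbf s$, the load $x_e$ counts the players using $e$. The cost $c_i(\mathbf s)$ of player $i$ is the sum of $d_e(x_e)$ over their path, and the social welfare is $-\sum_i c_i(\mathbf s)$. For a rational $\alpha\ge1$, the profile is an *$\alpha$-PNE* if

$$c_i(\mathbf s)\le \alpha\, c_i(\mathbf s_{-i},s')\qquad\text{for every player } i \text{ and every strategy } s'.$$

A PNE is a 1-PNE. When $\alpha>1$ we require non-negative delays, so that every PNE is an $\alpha$-PNE.

**Lemma 1.** *Finding an $\alpha$-PNE of a DNC or a DncDa is in PLS.*

*Proof.* Best responses can be computed in polynomial time [19]. If some player violates the inequality above, define the neighbor of the profile by moving the first such player to a best response. This lowers the potential $\sum_e\sum_{j=1}^{x_e}d_e(j)$ of Rosenthal [15]. The local optima are therefore exactly the $\alpha$-PNEs. ∎

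**Theorem 1.** *A PNE can be found in polynomial time in a DNC with $b\le3$ and in a DncDa with $b=1$.*

*Proof.* First consider an acyclic network with no distance bound. Following [7], replace each edge $e$ by $n$ unit-capacity copies with costs $d_e(1),\dots,d_e(n)$. An integral minimum-cost flow of value $n$ decomposes into $n$ paths. These minimize the potential and hence form a PNE. We reduce each case to this one.

For a DNC with $b=3$, discard loops, edges entering $s$, and edges leaving $t$. Split each vertex $v\notin\{s,t\}$ into $v'$ and $v''$, joined by a zero-delay edge $(v',v'')$. For $u,v\notin\{s,t\}$, replace the edges $(s,v)$, $(u,v)$, and $(v,t)$ by $(s,v')$, $(u',v'')$, and $(v'',t)$, with the same delays. Keep $(s,t)$ if it is present. The new graph is acyclic, each retained edge has one image, and the $s$–$t$ paths correspond bijectively to the original strategies.

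For $b\le2$, keep only the edges that occur in strategies. For a DncDa with $b=1$, keep only the edges leaving $s$ and the default edges. ∎

The next three sections show that these bounds cannot be increased unless every PLS problem is solvable in polynomial time.

## 3 Steered circuits

We reduce from the following problem.

> **LocalOpt.** Given Boolean circuits $S,V:\{0,1\}^k\to\{0,1\}^k$, find $x$ with $V(S(x))\le V(x)$, where strings are compared lexicographically.

This problem is PLS-complete. Indeed, the PLS-complete problem Flip [12] reduces to it by letting $S$ return a best neighbor.

We encode LocalOpt in an acyclic circuit whose gates choose among *options*. An option may *rely* on some of the gate's in-wires, as listed below. Options other than off are called *on-options*.

| Gate | In-wires | Out-wires | Options (wires relied on) |
|---|---|---|---|
| COPY | 1 | at most 1 | off (none), on (the in-wire) |
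| FORK | 1 | at most 2 | off (none), on (the in-wire) |
| AND | 2 | at most 1 | off (none), on (both) |
| OR | 2 | at most 1 | off (none), $\mathrm{on}_0$ (the first), $\mathrm{on}_1$ (the second) |
| NOT | 1 | at most 1 | off (the in-wire), on (none) |
| switch | 0 | 2 | off (none), on (none) |

A *configuration* chooses one option for each gate. A gate other than a switch outputs 0 when off and 1 otherwise. It is *correct* if this output equals its Boolean function of the values on its in-wires. A switch stores the bit 0 when off and 1 when on. Its out-wires are labelled 0 and 1, and the wire labelled $\sigma$ carries 1 exactly when the switch stores $\sigma$.

Each wire *joins* two options: the unique option of its tail under which it carries 0, and the unique option of its head that relies on it. The wire is *broken* if both are chosen.

A *junction* is an option that lies on two wires. The only possible junctions are off at a FORK, on at an AND, and off at a NOT. An option is *busy* if it is a junction or is joined to one.

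**Definition 2.** A *steered circuit* is an acyclic circuit of these gates with the following properties.

- Every directed path between two distinct non-COPY gates contains at least two COPY gates. Consequently, each gate has at most one busy option, and OR gates and switches have none.
- Each gate is marked *free* or *steered*. NOT gates are free. Switches, AND gates, and the immediate predecessors of AND gates are steered.
- The *neutral* option of a steered gate is its busy option if it has one, and off otherwise. Its other options are *controlled*. Each controlled option $o$ has its own *control gate* $\kappa(o)$, which is a free COPY gate without an out-wire.

In a configuration, a neutral option has *rank* 1. A controlled option $o$ has rank 2 if $\kappa(o)$ is on and rank 0 otherwise. The configuration is *stable* if:

- **(S1)** no wire is broken;
- **(S2)** every free gate is correct;
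- **(S3)** no steered gate can move to an option of higher rank without breaking a wire.

The link from $\kappa(o)$ to $o$ is not a wire. A control gate may thus depend on the gate that it controls.

**Lemma 2.** *Given $S$ and $V$, one can construct in polynomial time a steered circuit with two registers of $k$ switches each, such that in every stable configuration one of the registers stores a solution of LocalOpt.*

*Proof.* Let $\ell=2k+2$. For $i\in\{0,1\}$ and $x\in\{0,1\}^k$, define the concatenation

$$Y_i(x)=V(x)\;i\;x\;1\ \in\{0,1\}^\ell .$$

For $1\le j\le\ell$, let $F_{i,j}(x,y)$ be 1 if $y_1\cdots y_{j-1}1$ is a prefix of $Y_i(x)$, and 0 otherwise. We build the following parts.

1. *Registers and rails.* Registers $X_0$ and $X_1$ consist of $k$ switches each. The out-wire labelled $\sigma$ of the $p$-th switch of $X_i$ feeds a tree of steered FORK gates, the *rail* $R_{i,p,\sigma}$. The rail supplies that literal wherever it is needed.
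2. *Blocks.* The *block* $B_{i,j}$ is a circuit of steered AND, OR, and FORK gates with a single output. It computes $F_{i,j}$ from the rails of $X_i$ and the literals $y_{j'},\neg y_{j'}$ with $j'<j$. De Morgan's laws give such a monotone circuit of polynomial size.
3. *Selectors.* The *selector* $G_j$ is a steered OR gate whose option $\mathrm{on}_i$ relies on the output of $B_{i,j}$. The bit $y_j$ is defined as the output of $G_j$. It feeds free FORK and NOT gates that supply $y_j$ and $\neg y_j$ wherever they are needed.
4. *Requests and detectors.* A circuit of free gates parses $y$ as $\nu\,m\,x\,\tau$, where $\nu,x\in\{0,1\}^k$ and $m,\tau\in\{0,1\}$. For each rail $R_{i,p,\sigma}$ it computes a *request* bit, which is 1 exactly when $\tau=1$, $i=1-m$, and $S(x)_p=\sigma$. The *detector* of the rail is a steered AND of the rail and its request bit. It feeds a free COPY gate.

Subdivide every wire by two COPY gates. They are free if both ends of the wire are free, and steered otherwise. Those on a wire leaving a switch or a rail become part of the rail concerned. Those on any other wire with an end in a block become part of that block.

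It remains to drive the control gates. Call an on-option of a steered gate *wanted* if it ranks above off, and *unwanted* if it ranks below off. Its status is determined by a control gate that affects no other on-option. This is its own control gate if off is neutral. Otherwise the gate has two options, and it is the control gate of off. We may therefore prescribe the statuses independently.

We do so with a *controller*, a circuit of free gates that reads $y$ and the detectors. Its wires are subdivided by free COPY gates. It has two modes.

- The controller is *idle* if the detector of every requested rail is on. It then makes all on-options wanted.
- Otherwise it is *rewriting*. Some rail is requested, so $y=\nu\,m\,x\,1$. Put $\bar m=1-m$. Let $U$ be the set of gates in the blocks $B_{\bar m,1},\dots,B_{\bar m,\ell}$ and in the unrequested rails of $X_{\bar m}$. The unwanted options are (i) all on-options of gates in $U$; (ii) the option $\mathrm{on}_{\bar m}$ of each selector; and (iii) the on-option of the $p$-th switch of $X_{\bar m}$ whenever $S(x)_p=0$. All other on-options are wanted.

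The circuit is acyclic, has polynomial size, and satisfies Definition 2.

Fix a stable configuration, and let $a_i$ be the contents of $X_i$. Two facts hold for every steered gate other than a switch.

- **(a)** If the gate outputs 1, it is correct. This follows from (S1).
- **(b)** If all its on-options are wanted, it is correct. Otherwise, by (a), it is off although some on-option relies only on wires carrying 1. Moving to that option breaks no wire, contrary to (S3).

In both modes, (b) applies to the detectors and to the steered COPY gates outside rails and blocks. Together with (S2), this shows that the literals of $y$, the requests, and the controller all behave as described.

**Case 1: the controller is idle.** By (b), all rails, blocks, and selectors are correct. Hence

$$y_j=F_{0,j}(a_0,y)\vee F_{1,j}(a_1,y)\qquad\text{for all } j.$$

Let $Y=Y_m(a_m)$ be the larger of $Y_0(a_0)$ and $Y_1(a_1)$. Suppose that $y$ and $Y$ agree before position $j$. If the $j$-th bit of $Y$ is 1, then $F_{m,j}(a_m,y)=1$. If it is 0, neither string begins with $y_1\cdots y_{j-1}1$, since such a string would exceed $Y$. By induction, $y=Y$.

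The requested rails are thus $R_{1-m,p,S(a_m)_p}$ for $1\le p\le k$. Their detectors are on, so $a_{1-m}=S(a_m)$. The inequality $Y_{1-m}(a_{1-m})\le Y_m(a_m)$ now gives $V(S(a_m))\le V(a_m)$.

**Case 2: the controller is rewriting.** We derive a contradiction. Here $y=\nu\,m\,x\,1$. By (a) and monotonicity, the output of $B_{i,j}$ is at most $F_{i,j}(a_i,y)$. Since $y_\ell=1$, some block $B_{i,\ell}$ outputs 1, and therefore $y=Y_i(a_i)$. It follows that $i=m$ and $x=a_m$.

By (b), the rails of $X_m$ and the blocks $B_{m,j}$ are correct. So $B_{m,j}$ outputs 1 whenever $y_j=1$. A selector choosing $\mathrm{on}_{\bar m}$ could then move to the higher-ranked $\mathrm{on}_m$ without breaking a wire. Hence no selector chooses $\mathrm{on}_{\bar m}$.

The detectors of unrequested rails are off by (S1). These detectors and the selectors are the only gates outside $U$ that are fed by $U$. Thus no gate outside $U$ relies on a wire leaving $U$.

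If some gate of $U$ outputs 1, take the last such gate in topological order. No gate relies on its out-wires, so it can move from its unwanted option to off. This contradicts (S3), so all of $U$ is off.

Suppose that the $p$-th switch of $X_{\bar m}$ does not store $S(x)_p$. Its other option has higher rank. Moving there puts 0 only on a wire into $U$, and so breaks no wire. Hence $a_{\bar m}=S(x)$. By (b), every requested rail carries 1 and its detector is on. The controller is then idle, a contradiction. ∎

## 4 Conflict game

We next turn the gates into players.

**Definition 3.** In a *conflict game*, each player chooses from their own set of options. Each option $o$ has a *toll* $u(o)\ge0$. A *conflict* $e$ is a pair of options of different players and has a weight $w(e)>0$. A player pays the toll of their option and the weight of each of its conflicts whose other option is also chosen. Each option lies in at most two conflicts, and two conflicts sharing an option have different weights.

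An option in two conflicts is a *guest*. Its lighter conflict is *inner*, and the other option of that conflict is its *host*. Conflicts that are not inner are *outer*. The game is *$K$-separated* if:

- **(C1)** each host lies in only one conflict, each player has at most one host option, and the players can be ordered so that the player of each guest precedes the player of its host;
- **(C2)** if a guest $o$ has host $h$, inner conflict $e$, and heavier conflict $f=\{o,o'\}$, then
$$w(f)\ge K\,w(e)\qquad\text{and}\qquad \min\{u(o),u(o')\}\ge K\,u(h)>0.$$

By (C1), a guest is never a host, so its heavier conflict is outer. We define $\alpha$-PNEs as before.

**Lemma 3.** *Let $K=4\lceil\alpha\rceil$. Given a steered circuit, one can construct in polynomial time a $K$-separated conflict game in which every $\alpha$-PNE induces a stable configuration.*

*Proof.* Each gate becomes a player with the same options. Number the wires $1,2,\dots$ so that the in-wires of each gate have larger numbers than its out-wires. Wire $j$ becomes a conflict of weight $K^{2j+6}$ between the options that it joins.

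For each controlled option $o$, add a player called its *pusher*, with options *rest* and *push*. Add a conflict of weight $K^6$ between rest and the off option of $\kappa(o)$. Add a conflict of weight $K^5$ between push and $o$.

Busy options are never controlled. Hence each option lies in at most two conflicts, and there are two kinds of guests.

- A controlled option that lies on a wire is a guest. Its host is the push option of its pusher.
- A junction is a guest. Its host is a busy option of a COPY gate: either on at a successor of a FORK or NOT, or off at a steered predecessor of an AND.

We assign tolls as follows. The rows are disjoint by the description of the hosts above.

| Option | Toll |
|---|---|
| rest | $0$ |
| push | $K$ |
| controlled option | $K^2$ |
| host of a junction | $K^3$ |
| off at a free COPY, FORK, or OR | $K^5$ |
| on at a NOT whose in-wire has weight $T$ | $T/K$ |
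| any other option | $K^4$ |

**Separation.** Each host lies in one conflict. Each player has at most one host, because a gate has at most one busy option. Ordering the non-COPY gates first, the COPY gates next, and the pushers last completes (C1).

For (C2), consider first a controlled guest. Its conflicts have weights $K^5$ and at least $K^8$. Its host has toll $K$, and every gate option has toll at least $K^2$.

Now consider a junction. Its two conflicts differ in weight by a factor of at least $K^2$, and its host has toll $K^3$. Both options on its heavier wire are busy, so neither is controlled. Neither is a host: one is the junction, and the other lies only on this wire. Their tolls are therefore at least $K^4$.

**Stability.** Fix an $\alpha$-PNE. Each cost is a sum of at most three terms, and $K>3\alpha$. This gives the following rule.

> $(*)$ A player who pays a term $T>0$ has no alternative under which every term they pay is at most $T/K$.

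Suppose that a wire of weight $T\ge K^8$ is broken. Its head can move to the option that relies on nothing, which is on for a NOT and off otherwise. That option has toll at most $T/K$. Its wires are out-wires, of weight at most $T/K^2$, and any other conflict has weight at most $K^6$. This contradicts $(*)$ and proves (S1).

By (S1), a free COPY, FORK, or OR gate can be incorrect only by being off. It then pays $K^5$, while some on-option would cost at most $K^4$. A NOT gate can be incorrect only by being on while its in-wire, of weight $T$, carries 1. It then pays $T/K$. Under off it would pay the toll $K^4$ and at most one wire weight, and both are at most $T/K^2$. In either case $(*)$ is violated, which proves (S2).

Consider the pusher of $o$. If $\kappa(o)$ is on, rest costs 0 and push costs at least $K$, so the pusher rests. If $\kappa(o)$ is off, rest costs $K^6$ and push has terms at most $K^5$, so the pusher pushes. Hence an option of a steered gate that breaks no wire costs

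$$K^2\ \text{ at rank }2,\qquad K^3\text{ or }K^4\ \text{ at rank }1,\qquad K^2+K^5\ \text{ at rank }0.$$

Now (S3) follows from $(*)$. ∎

## 5 Hardness of DNC with distance bound four

Write $\langle c,w\rangle$ for the delay function $x\mapsto c+w(x-1)$. If $c,w\ge0$, it is non-negative and non-decreasing on loads $x\ge1$.

We represent each outer conflict by an edge into the sink. We represent each inner conflict by an edge that comes second on the host's path and third on the guest's path. After this edge, the guest must go directly to the sink, whereas the host has one spare edge for a detour.

**Lemma 4.** *Let $K\ge4\alpha$. Given a $K$-separated conflict game, one can construct in polynomial time an acyclic DNC with $b=4$ and delays $\langle c,w\rangle$, $c,w\ge0$, in which every $\alpha$-PNE induces an $\alpha$-PNE of the conflict game.*

*Proof.* The DNC has the same number $n$ of players as the conflict game. Its vertices are $s$, $t$, $z$, a vertex $v_i$ for each player $i$, a vertex $r_f$ for each outer conflict $f$, and a vertex $q_o$ for each option $o$ that is neither a guest nor a host. For an outer conflict $f=\{o,o'\}$, let $\beta_f=\frac12\min\{u(o),u(o')\}$.

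Each option $o$ of player $i$ has a *route*, and the network is the union of the routes.

| Type of $o$ | Route | Delay of its second edge |
|---|---|---|
| 1. in no conflict | $s,v_i,q_o,z,t$ | $\langle u(o),0\rangle$ |
| 2. only in the outer conflict $f$ | $s,v_i,q_o,r_f,t$ | $\langle u(o)-\beta_f,0\rangle$ |
| 3. guest with outer conflict $f$, whose host $h$ belongs to player $j$ | $s,v_i,v_j,r_f,t$ | $\langle u(o)-\beta_f-u(h),0\rangle$ |
| 4. host in the inner conflict $e$, whose guest has outer conflict $f$ | $s,v_i,r_f,z,t$ | $\langle u(o),w(e)\rangle$ |

The edge $(r_f,t)$ has delay $\langle\beta_f,w(f)\rangle$. All remaining edges that do not leave $s$ have zero delay. Let $\Delta$ be the sum of $d_e(n)$ over all edges not leaving $s$, and put $L=\lceil\alpha\rceil\Delta+1$. Each edge $(s,v_i)$ has delay $\langle0,L\rangle$.

By (C1), distinct routes have distinct second edges and the graph is acyclic. The constants in the table are non-negative because $\beta_f\le u(o)/2$ and, in type 3, $u(h)\le u(o)/K$.

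**The strategies.** Every $s$–$t$ path begins with the first two edges of some route. In types 1 and 2, the route is the only way to finish within four edges. The same holds in type 3. Indeed, player $j$ has only one host, so $r_f$ is the only out-neighbor of $v_j$ with an edge to $t$. In type 4 there is one additional path, $(s,v_i,r_f,t)$, which we call the *shortcut* of the host. The strategies are thus exactly the routes and the shortcuts.

Fix an $\alpha$-PNE.

**Each source edge has one player.** A player who shares an edge leaving $s$ pays at least $L>\alpha\Delta$. The other $n-1$ players leave some edge $(s,v_j)$ unused, and a route through it would cost at most $\Delta$. So no source edge is shared. We rename the players so that player $i$ uses $(s,v_i)$.

**No shortcut is used.** Suppose that player $j$ uses the shortcut of a host $h$. Let $o$ be its guest, with inner conflict $e$ and outer conflict $f$. By (C2),

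$$\beta_f\ge 2\alpha\,u(h)>\alpha\,u(h)\qquad\text{and}\qquad w(f)>\alpha\,w(e).$$

Another player can use $(v_j,r_f)$ only by taking the route of $o$. If that route is not in use, player $j$ pays at least $\beta_f$, while the route of $h$ would cost $u(h)$. If it is in use, the edge $(r_f,t)$ has load at least 2. Player $j$ then pays at least $\beta_f+w(f)$, while the route of $h$ would cost $u(h)+w(e)$. Both cases contradict the $\alpha$-PNE condition.

**Costs are preserved.** Consider any profile in which each player $i$ takes a route through $(s,v_i)$. The edge $(r_f,t)$ lies exactly on the routes of the two options of $f$. The second edge of a host's route lies exactly on the routes of that host and its guest. Along the route of $o$, the delays at load 1 sum to $u(o)$. Hence each player pays exactly their cost in the conflict game. This applies both to our equilibrium and to every deviation to another option of the same player. The chosen options therefore form an $\alpha$-PNE. ∎

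**Theorem 2.** *For every fixed $b\ge4$ and every $\alpha\ge1$, finding an $\alpha$-PNE of a DNC with non-negative delays and distance bound $b$ is PLS-complete. This holds on acyclic networks with delays $\langle c,w\rangle$, $c,w\ge0$.*

*Proof.* Lemma 1 gives membership. For $b=4$, apply Lemmas 2, 3, and 4 to an instance of LocalOpt. Every $\alpha$-PNE of the resulting DNC yields a stable configuration. We test its two registers and return one that stores a solution. For $b>4$, connect a new source to $s$ by a path of $b-4$ zero-delay edges. ∎

*Remark.* The graph and the number $n$ of players do not depend on $\alpha$, and the running time is polynomial in $\log\alpha$ and the instance size. Theorem 2 therefore also holds for $\alpha=2^{n^\gamma}$, for any fixed positive integer $\gamma$.

The function $\langle c,w\rangle=wx+(c-w)$ may have a negative constant term. For exact equilibria this can be avoided.

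**Theorem 3.** *For every fixed $b\ge4$, finding an exact PNE of a DNC with distance bound $b$ is PLS-complete, even on acyclic networks with delays $d_e(x)=\lambda_ex+\mu_e$, where $\lambda_e,\mu_e\ge0$.*

*Proof.* Take the instance of Theorem 2 with $\alpha=1$. Let $\pi$ number its vertices in topological order, and let $\Lambda$ be the largest slope of a delay function. Add the constant $\Lambda(\pi(v)-\pi(u))\ge\Lambda$ to the delay of each edge $(u,v)$. All constant terms become non-negative. The cost of every strategy rises by the same amount $\Lambda(\pi(t)-\pi(s))$, so the PNEs are unchanged. ∎

*Remark.* These delays satisfy $d_e(x+1)\le2d_e(x)$. Chien and Sinclair [5] show that approximate improvement dynamics converge in polynomially many steps in symmetric congestion games with this property, for each fixed $\alpha>1$. Theorem 3 thus cannot extend to a fixed $\alpha>1$ unless every PLS problem is solvable in polynomial time.

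### 5.1 Hardness with default action

In DncDa, the host's spare edge becomes an unused override of a default action.

**Theorem 4.** *For every fixed $b\ge2$ and every $\alpha\ge1$, finding an $\alpha$-PNE of a DncDa with non-negative delays and bound $b$ is PLS-complete, even on acyclic networks.*

*Proof.* Lemma 1 gives membership. For hardness, start with the network of Lemma 4. If $b>2$, connect a new source to $s$ by a path of $b-2$ zero-delay edges.

The default edges are $(z,t)$, the edges $(r_f,t)$, the edge leaving each $q_o$, and the second edge of each host's route. Every vertex other than the source and the sink that still lacks a default edge receives a new one, called an *exit*. An exit leads to $t$ and has constant delay $L$. All other edges have length 1. This defines an acyclic DncDa.

A strategy that avoids exits has used length $b-1$ after its edge $(s,v_i)$. If it continues along a route of type 1, 2, or 3, it spends its last unit of length, and the default edges complete that route. If it continues along a route of type 4, it reaches $r_f$ with one unit left. It then completes either the route or the shortcut. The strategies without exits are thus exactly those of Lemma 4.

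A player who uses an exit or shares an edge $(s,v_i)$ pays at least $L>\alpha\Delta$. The other players leave some edge $(s,v_j)$ unused, and a route through it would cost at most $\Delta$. Neither event can therefore occur in an $\alpha$-PNE. The rest of the proof of Lemma 4 applies unchanged, and Lemmas 2 and 3 complete the reduction. ∎

## 6 Impact of the distance bound on computing social welfare

We finish with the three welfare problems of [19]. They become hard one step earlier than finding an equilibrium. The tractable case is that of parallel links, where extreme equilibria were already known to be efficiently computable [18]. We include a short argument for completeness.

**Theorem 5.** *In a DNC, the best welfare among PNEs, the worst welfare among PNEs, and the optimal welfare among all profiles are computable in polynomial time if $b\le2$. Each is NP-hard to compute for every fixed $b\ge3$.*

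*Proof.* For $b\le2$ the strategies are edge-disjoint. Let $\delta_P(x)$ be the delay of strategy $P$ with $x$ players. A dynamic program over the strategies and the number of players assigned so far minimizes or maximizes the total delay, with each load $x_P$ restricted to any given set. Without restrictions, this gives the optimal welfare.

A profile is a PNE if and only if there is a number $\theta$ such that $\delta_P(x_P)\le\theta$ whenever $x_P>0$, and $\delta_P(x_P+1)\ge\theta$ whenever $x_P<n$. One may take $\theta$ to be the largest cost of a player. Running the program for each of the polynomially many candidates for $\theta$ gives the best and worst equilibrium welfare.

In both reductions below, every $s$–$t$ path has at most three edges. They therefore apply to all $b\ge3$.

**Best equilibrium and optimum.** We reduce from minimum set cover [8]. Take an instance with $N$ elements and $M$ sets in which every element lies in some set, and let $n=N+M$. Create a vertex $v_a$ for each element $a$, and vertices $v_A,r_A$ for each set $A$. The edges $(s,v_a)$ and $(s,v_A)$ have delay $\langle0,n+1\rangle$. The edges $(v_A,r_A)$, and $(v_a,r_A)$ for $a\in A$, have zero delay. The edge $(r_A,t)$ has delay 0 at load 1 and delay 1 at higher loads.

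A profile with a shared source edge has total delay above $n$. It is not a PNE, since a path through an unused source edge costs at most 1.

In any other profile, each element's player picks a set containing that element. Such a profile is a PNE. An element's player pays 1 for any set, a set's player has only one path through their source edge, and changing the source edge costs at least $n+1$. The total delay is $N$ plus the number of sets picked, which is at most $n$. So the best equilibrium and the optimum both have total delay $N$ plus the size of a minimum cover.

**Worst equilibrium.** Computing the size of a smallest maximal matching in a bipartite graph is NP-hard [20]. Given a graph with sides $A$ and $B$, direct its edges from $A$ to $B$ and give them zero delay. Add edges from $s$ to each vertex of $A$ and from each vertex of $B$ to $t$, with delay $\langle0,2\rangle$. Add the edge $(s,t)$ with constant delay 1, and let $n=|A|$.

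In a PNE nobody pays more than 1, so the three-edge paths in use are disjoint and define a matching. This matching is maximal. Otherwise it has fewer than $n$ edges, so some player uses $(s,t)$, and that player could move to a path of cost 0. Conversely, every maximal matching gives a PNE when the remaining players use $(s,t)$. The total delay is $n$ minus the size of the matching. The worst equilibrium welfare therefore determines the size of a smallest maximal matching. ∎
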